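# MCPilot: Monte-Carlo Rademacher Bounds for Every Sample Size from One Small Pilot

Claude

*Autonomous unpublished manuscript*

*"By a small sample we may judge of the whole piece."* – Cervantes, *Don Quixote*

## Abstract

MCRapper bounds the supremum deviation of a family of functions on $m$ random points by maximizing $n$ randomly signed sums over all of them. We present MCPilot, which solves two such problems on a *pilot* of $k$ points, where $k$ does not depend on $m$. Its output $\Gamma$ certifies a deviation of at most $\Gamma/\sqrt m$, with explicit constants, even if $m$ is chosen after seeing $\Gamma$. For a family of $N$ functions, at fixed confidence and variance, $k=O(\ln^2N)$ points bring the expected bound within any fixed factor larger than one of $\mathsf R_m+\sqrt{2v\ln(2/\eta)/m}$. Here $\mathsf R_m$ is the Rademacher average, $v$ bounds the variances, and $\eta$ is the failure probability. The bounds of MCRapper and its successors contain $2\mathsf R_m$ and an additional Monte-Carlo error. Both of our leading constants are optimal. So is the exponent in the pilot size: no method that reads $(\ln N)^{2-\zeta}$ points comes within a constant factor.

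## 1 Introduction

Patterns mined from a sample are reliable when their observed frequencies are all close to the true ones. The largest of these errors is the *supremum deviation* (SD). It depends on an unknown distribution, which may be that of a large dataset or of the process that generated the data, so it must be bounded from observations.

Pellegrina, Cousins, Vandin, and Riondato [16] do so with the $n$-samples Monte-Carlo Empirical Rademacher Average ($n$-MCERA). Their algorithm MCRapper computes it by branch and bound. Their main guarantee is that the SD is at most twice the $n$-MCERA plus tail terms.

The cost of this guarantee grows with the sample size $m$ in two ways. Every visited pattern is evaluated on $m$ points, and the frequency below which patterns are pruned decays like $m^{-1/2}$. Moreover, the guarantee covers only the sample on which it was computed, so reaching a target accuracy requires repeated sampling and checking. We show that, for finite families, all of this work can be done once on a pilot of fixed size, and that the resulting bound is smaller.

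**Contributions.**

- We prove a finite-sample bound to the SD on $m$ points from one sign vector and its opposite on $k\le m$ points (Theorem 4.1). It has no Monte-Carlo error term of leading order, and it replaces the factor 2 with $1+\tau$ for any $\tau\in(0,1/2]$ (Theorem 4.2).
- We derive MCPilot, whose running time and pruning threshold are independent of $m$ (Theorem 4.3). It also yields a sufficient sample size for any target accuracy (Section 5).
- We show that the quadratic dependence of $k$ on $\ln N$ cannot be lowered to any smaller power (Theorem 4.4).

The price is a remainder proportional to $\ln N$. For infinite families, or for $m$ below the order of $\ln^2N$, we do not claim an improvement.

## 2 Related Work

The analysis of [16] has been refined several times. Pellegrina [15] and Cousins et al. [11] make the Monte-Carlo error depend on an empirical variance. Pellegrina and Vandin [17] sharpen this to the sub-Gaussian form recalled in Theorem 3.2. Cousins and Riondato [10] center the functions, and Maillard and Saumard [13] treat exchangeable weights. All of these works resample the whole sample and, for general distributions, pay a symmetrization constant. Arlot et al. [2] avoid this constant for symmetric distributions, and Kashlak [12] trades it for a Wasserstein measure of asymmetry.

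Progressive algorithms [11, 17, 19] use early samples to plan later ones, but they evaluate their Rademacher bounds on the final sample. Rescaling a statistic from a small sample is the idea of subsampling [18], whose classical guarantees are asymptotic. Choosing a sample size from a pilot goes back to Stein [20].

Our statistic is a form of the maximum discrepancy of Bartlett et al. [5]. We compare different sample sizes by smoothing the maximum and replacing summands one at a time, as in [7, 8]. In the Gaussian limit, for symmetric families, our key inequality reduces to a case of the functional Blaschke–Santaló inequality [3, 4]. That inequality and its dynamical proofs [9, 14] motivated our induction, although we do not invoke them. Our lower bound uses moment matching, as do the lower bounds for Rényi entropy estimation in [1].

## 3 Preliminaries

Let $\mathcal F$ be a family of at most $N$ measurable functions from $\mathcal X$ to an interval of length $c$. Let $\mathcal S=\{s_1,\dots,s_m\}$ be drawn i.i.d. from an unknown distribution $\mu$. The SD is
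$$\mathsf D(\mathcal F,\mathcal S,\mu)\doteq\max_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^mf(s_i)-\mathbb E_\mu[f]\Big|.$$
Throughout, $v\in(0,c^2/4]$ is an upper bound to the variance of every $f\in\mathcal F$; the value $c^2/4$ is always admissible. For $\eta\in(0,1)$ we write $L\doteq\ln(2/\eta)$.

### 3.1 Poset families and patterns

In a *poset family*, every descendant of $f$ takes at each $x$ a value between $0$ and $f(x)$. One can list the minimal elements and the children of any function. For itemsets, $f_P(x)=1$ if the transaction $x$ contains $P$, and $f_P(x)=0$ otherwise. Only our algorithm uses this structure.

Functions that agree on the support of $\mu$ can be counted once. For itemsets in a dataset $\mathcal D$, one may therefore take $N=1+\sum_{x\in\mathcal D}2^{|x|}$.

### 3.2 Rademacher Averages

For $\boldsymbol\sigma\in\{-1,1\}^{n\times m}$, the $n$-MCERA is
$$\hat{\mathsf R}^n_m(\mathcal F,\mathcal S,\boldsymbol\sigma)\doteq\frac1n\sum_{j=1}^n\max_{f\in\mathcal F}\frac1m\sum_{i=1}^m\boldsymbol\sigma_{j,i}f(s_i).$$
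Its expectation over $\mathcal S$ and independent uniform signs is the Rademacher average $\mathsf R_m(\mathcal F)$. We recall two bounds for comparison. Both use independent signs and $L'\doteq\ln(4/\eta)$.

**Theorem 3.1** ([16, Thms. 3.1 and 4.2]). *Let the range be $[-c/2,c/2]$ and let $\tilde{\mathsf R}\doteq\hat{\mathsf R}^n_m+c\sqrt{L'/(2nm)}$. With probability at least $1-\eta$,*
$$\mathsf D\le2\tilde{\mathsf R}+\frac{\sqrt{c(4m\tilde{\mathsf R}+cL')L'}}m+\frac{cL'}m+c\sqrt{\frac{L'}{2m}}.$$

**Theorem 3.2** ([17, Thm. 4.2], for one family). *Let the range be $[0,1]$, and define*
$$w\doteq\max_f\frac1m\sum_if(s_i)^2,\qquad\rho\doteq\hat{\mathsf R}^n_m+\sqrt{\frac{4wL'}{nm}},\qquad r\doteq\rho+\frac{L'}m+\sqrt{\frac{L'^2}{m^2}+\frac{2L'\rho}m}.$$
*With probability at least $1-\eta$, it holds $\mathsf D\le2r+\sqrt{2L'(v+4r)/m}+L'/(3m)$.*

However large $n$ is, these bounds have expectation at least
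$$2\mathsf R_m(\mathcal F)+\sqrt{2vL/m}.\tag{1}$$
The same is true of the variance-aware and single-trial bounds in [16, Thms. 3.2 and 4.6].

## 4 MCPilot

### 4.1 Deviation bounds

Let $k$ be even and let the pilot $\mathcal P=\{x_1,\dots,x_k\}$ be drawn i.i.d. from $\mu$. Draw independent uniform signs $\sigma_1,\dots,\sigma_{k/2}$. Let $\boldsymbol\sigma$ be the $2\times k$ matrix whose first row is $(\sigma_1,-\sigma_1,\dots,\sigma_{k/2},-\sigma_{k/2})$ and whose second row is the opposite of the first. Define
$$\hat{\mathsf R}_{\mathcal P}\doteq\hat{\mathsf R}^2_k(\mathcal F,\mathcal P,\boldsymbol\sigma).$$
This quantity is nonnegative. It is unchanged if each function is shifted by a constant, or if all functions are negated.

Our main result follows. The proofs omitted from this section are in Appendix A.1.

**Theorem 4.1.** *Fix $\eta\in(0,1)$ and $\tau\in(0,1/2]$, and let*
$$\Gamma\doteq(1+\tau)\left(\sqrt k\,\hat{\mathsf R}_{\mathcal P}+\sqrt{2vL}+\frac{c\,(\ln N+13L)}{\tau\sqrt k}\right).\tag{2}$$
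*Let $m$ be a positive multiple of $k$, and assume one of the following.*

*(a) $m$ is fixed, and $\mathcal P$ consists of the first $k$ points of $\mathcal S$.*

*(b) $m$ is any function of $(\mathcal P,\boldsymbol\sigma)$, and $\mathcal S$ consists of $m$ fresh draws.*

*Then, with probability at least $1-\eta$,*
$$\mathsf D(\mathcal F,\mathcal S,\mu)\le\Gamma/\sqrt m.$$

To compare this bound with (1), we must relate the pilot to the Rademacher average at size $m$. Call $\mathcal G=\{f-a_f:f\in\mathcal F\}$ a *shift* of $\mathcal F$ if the constants $a_f$ lie in the range interval. Equal constants give $\mathsf R_m(\mathcal G)=\mathsf R_m(\mathcal F)$. The choice $a_f=\mathbb E_\mu[f]$ gives the centered family that motivates [10].

**Theorem 4.2.** *For every fixed multiple $m$ of $k$, every $\tau\in(0,1/2]$, and every shift $\mathcal G$ of $\mathcal F$,*
$$\sqrt{\frac km}\;\mathbb E[\hat{\mathsf R}_{\mathcal P}]\le(1+\tau)\left(\mathsf R_m(\mathcal G)+\frac{3c\ln N}{\tau\sqrt{km}}\right).\tag{3}$$
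*Consequently, if*
$$k\ge k_0\doteq\frac{c^2(4\ln N+13L)^2}{2\tau^4vL},$$
*then*
$$\mathbb E\big[\Gamma/\sqrt m\big]\le(1+\tau)^3\Big(\mathsf R_m(\mathcal G)+\sqrt{2vL/m}\Big).\tag{4}$$

Up to the factor $(1+\tau)^3$, the complexity term in (4) is half of that in (1). The threshold $k_0$ does not involve $m$.

For a numerical illustration, take $c=1$, $v=1/4$, $\eta=0.1$, and $\ln N=40$, and suppose that $\sqrt k\,\hat{\mathsf R}_{\mathcal P}=\sqrt m\,\hat{\mathsf R}^n_m=2$. With $k=10^6$ and $\tau=0.15$, Theorem 4.1 gives less than $4.32/\sqrt m$. Theorems 3.1 and 3.2 give more than $5.35/\sqrt m$ for all $n$ and $m$.

### 4.2 Algorithm

The procedure `getNMCERA` of [16] keeps, for each row $j$, the largest signed sum $\nu_j$ found so far. It discards the descendants of $f$ when an upper bound to their signed sums falls below every $\nu_j$. This upper bound is at most $\sum_i|f(x_i)|$. The procedure is correct for every sign matrix [16, Lemma 4.3]. We run it on the pilot from a positive starting value.

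> **Algorithm 1: MCPilot**
>
> **Input:** poset family $\mathcal F$, pilot $\mathcal P$ of size $k$, and $N,v,\eta,\tau$.
>
> 1. Draw $\boldsymbol\sigma$ as in Section 4.1 and set $\beta\gets\tau\sqrt{2vL/k}$.
> 2. Run `getNMCERA`$(\mathcal F,\mathcal P,\boldsymbol\sigma)$ with $\nu_1,\nu_2$ initialized to $\beta k$.
> 3. Return $\Gamma'$, the value of (2) with $(\nu_1+\nu_2)/(2k)$ in place of $\hat{\mathsf R}_{\mathcal P}$.

**Theorem 4.3.** *Theorem 4.1 holds with $\Gamma'$ in place of $\Gamma$. MCPilot reads only the pilot. It evaluates only minimal elements and children of functions $f$ with $\frac1k\sum_i|f(x_i)|\ge\beta$. If $\mathcal F$ contains the zero function and $k\ge k_0$, then (4) holds for $\Gamma'$ with the factor $(1+\tau)^4$.*

*Proof.* If the maximum for row $j$ exceeds $\beta k$, no ancestor of a maximizer is pruned. The final $\nu_j$ is therefore the larger of that maximum and $\beta k$, and $\Gamma'\ge\Gamma$. The children of $f$ are queued only if $\sum_i|f(x_i)|\ge\nu_j\ge\beta k$ for some $j$. If $0\in\mathcal F$, both maxima are nonnegative, so $\Gamma'\le\Gamma+(1+\tau)\tau\sqrt{2vL}$. Now apply (4). ∎

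In contrast, MCRapper visits every itemset of positive probability once $m$ is large, with probability tending to one. The reason is that its pruning bounds grow linearly in $m$, while the $\nu_j$ grow like $\sqrt m$. The hybrid variant in [16] limits the search, but it still processes $m$ points and its expected bound is still at least (1).

### 4.3 Lower bounds

Neither of the first two terms in (2) can be given a coefficient below one. To see this, fix the family and let $k\to\infty$, so that the third term vanishes and the central limit theorem applies.

- For a single function of variance $v$, it holds $\hat{\mathsf R}_{\mathcal P}=0$. The limiting $(1-\eta)$-quantile of $\sqrt m\,\mathsf D$ is $(1-o(1))\sqrt{2vL}$ as $\eta\to0$.
- For $N$ independent fair bits, the limits of $\sqrt m\,\mathsf D$ and $\sqrt k\,\hat{\mathsf R}_{\mathcal P}$ are both $(1+o(1))\sqrt{(\ln N)/2}$ in probability as $N\to\infty$.

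The exponent in the pilot size is also optimal, among all methods.

**Theorem 4.4.** *Fix $C>0$ and $\zeta\in(0,1)$. For all large $d$, there is a family $\mathcal F$ of $2^d$ itemset functions with the following property for all large $m$. No randomized procedure that sees only the first $k\le d^{2-\zeta}$ points of $\mathcal S$ can return an $\varepsilon\ge0$ such that, for every $\mu$,*
$$\Pr(\mathsf D\le\varepsilon)\ge0.9\qquad\text{and}\qquad\mathbb E[\varepsilon]\le C\big(\mathsf R_m(\mathcal F)+m^{-1/2}\big).$$

By Theorems 4.1 and 4.2 with $v=1/4$, both requirements can be met with $k=O(d^2)$ and an absolute constant $C$.

## 5 Applications

**Choosing the sample size.** Given a target accuracy $\varepsilon$, run MCPilot once and draw
$$m=k\left\lceil\frac{\Gamma'^2}{k\varepsilon^2}\right\rceil$$
fresh points. By case (b) of Theorem 4.1, the SD is at most $\varepsilon$ with probability at least $1-\eta$. This requires no union bound over a sampling schedule and no Rademacher computation on the final sample.

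**Mining True Frequent Patterns.** Let the functions be $\{0,1\}$-valued and fix a threshold $\theta_0\in(0,1/2]$. The minimal patterns with probability below $\theta_0$ form a fixed subfamily, the negative border, whose variances are at most $v=\theta_0(1-\theta_0)$. As in [16], apply the bound to this subfamily. Computing $\Gamma'$ on all of $\mathcal F$ with this $v$ can only increase it.

Every pattern of probability below $\theta_0$ is in the negative border or descends from it. Hence, with probability at least $1-\eta$, every pattern with sample frequency at least $\theta_0+\Gamma'/\sqrt m$ has probability at least $\theta_0$.

## 6 Conclusion

For a finite family, two maximizations on a pilot of order $\ln^2N$ points bound the SD of an arbitrarily large sample. The leading constants and the exponent in the pilot size are optimal. We have not evaluated MCPilot experimentally, and we leave open the best dependence of the pilot size on $\tau$.

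## A Appendix

### A.1 Missing Proofs

After an affine rescaling, the range is $[0,1]$. Vectors are indexed by $\mathcal F$, operations on them are coordinatewise, and $M(u)\doteq\max_fu_f$. For a probability vector $\pi$, let
$$f_\pi\doteq\sum_f\pi_ff,\qquad V_\pi\doteq\sum_f\pi_f\operatorname{Var}_\mu(f-f_\pi).$$
Then $\operatorname{Var}_\mu(f_\pi)=\sum_f\pi_f\operatorname{Var}_\mu(f)-V_\pi\le v-V_\pi$.

We use Hoeffding's lemma, Pinsker's inequality, and the Efron–Stein inequality [6]. We also use Bernstein's bound [6]: if $X\le H$ is centered and $0\le tH<3$, then
$$\ln\mathbb Ee^{tX}\le\frac{t^2\operatorname{Var}X}{2(1-tH/3)}.\tag{5}$$
Finally, comparing power series gives
$$e^t-1\le\frac t{1-t/2}\qquad(0\le t<2).\tag{6}$$

**Parameters.** The following do not depend on $m$:
$$\frac1h\doteq\frac6\tau+\sqrt{\frac{kv}{8L}},\qquad g\doteq\frac h{2(1-h)},\qquad\theta\doteq\frac1{(1+g)^2},\qquad\ell\doteq2+2g,$$
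$$q\doteq\frac{2\tau}h,\qquad q'\doteq\frac q{q-1},\qquad\gamma\doteq\frac1{1+3\tau/4},\qquad\xi\doteq\frac{\tau^2}{qq'(1+\tau/2)}.$$
Since $\tau\le1/2$, they satisfy
$$h\le\frac\tau6\le\frac1{12},\qquad g\le\frac\tau{11},\qquad q\ge12,\qquad\frac1{\gamma(1-h)}\le1+\tau.\tag{7}$$
Let $I\doteq[1/\ell,1-1/\ell]$. The ratio of its endpoints is $1/(1+2g)=1-h$.

The parameters that depend on $m$ are
$$b\doteq\frac{2m}k,\qquad\lambda\doteq\frac{\gamma h}2\sqrt{\frac km},\qquad\omega\doteq\frac{bq'\lambda^2}{2(1-q'\lambda/3)}.$$
Let $Y$ be the random vector with $Y_f=\lambda\sum_{i=1}^b(f(s_i)-\mathbb E_\mu[f])$. For a pair of points, define
$$y_f(x,x')\doteq\frac{1+f(x)-f(x')}2\in[0,1],\qquad p_f(x,x')\doteq\frac{1+2g\,y_f(x,x')}\ell\in I.$$
For a vector $z\ge0$, let $\|z\|_{\pi,q}\doteq(\sum_f\pi_fz_f^q)^{1/q}$ and $\varphi_\pi(z)\doteq\|z\|_{\pi,q}-\langle\pi,z\rangle$. The map $\varphi_\pi$ is nonnegative and sublinear, and it vanishes on constant vectors.

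The proof matches each pair of pilot points with a block of $b$ sample points. Lemma A.1 bounds how much a block increases a smoothed maximum. Lemmas A.2 and A.3 show that a pair compensates for this increase, and Lemma A.4 iterates the comparison.

**Lemma A.1.** *For every $\pi$, it holds $e^{-\omega v}\,\mathbb E\|e^Y\|_{\pi,q}\le1+\xi V_\pi$.*

*Proof.* Let $\bar Y=\langle\pi,Y\rangle$. By Hölder's inequality,
$$\mathbb E\|e^Y\|_{\pi,q}\le\big(\mathbb Ee^{q'\bar Y}\big)^{1/q'}\Big(\sum_f\pi_f\,\mathbb Ee^{q(Y_f-\bar Y)}\Big)^{1/q}.$$
By (5) with $H=1$, the first factor is at most $e^{\omega(v-V_\pi)}$. Since $\omega\ge b\lambda^2/2=\gamma^2\tau^2/q^2$, this is at most $e^{\omega v}/(1+V_\pi\gamma^2\tau^2/q^2)$.

For the second factor, let $v_f=\operatorname{Var}_\mu(f-f_\pi)\le1$. Note that $bq^2\lambda^2=2\gamma^2\tau^2$ and $q\lambda\le\gamma\tau$. By (5) with $H=2$ and convexity,
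$$\mathbb Ee^{q(Y_f-\bar Y)}\le e^{\chi v_f}\le1+v_f(e^\chi-1),\qquad\chi\doteq\frac{\gamma^2\tau^2}{1-2\gamma\tau/3}.$$
By (6), $e^\chi-1\le\gamma^2\tau^2/(1-\kappa)$, where $\kappa\doteq2\gamma\tau/3+\gamma^2\tau^2/2<1/2$. The second factor is thus at most $1+V_\pi\gamma^2\tau^2/(q(1-\kappa))$.

Since $(1+s)/(1+t)\le1+s-t$ for $s\ge t\ge0$, we obtain
$$e^{-\omega v}\,\mathbb E\|e^Y\|_{\pi,q}\le1+\frac{V_\pi\gamma^2\tau^2}q\Big(\frac1{1-\kappa}-\frac1q\Big)\le1+\frac{V_\pi\tau^2}{qq'}\cdot\frac{\gamma^2}{1-q'\kappa}.$$
It remains to observe that, for $\tau\le1/2$,
$$\frac{1-q'\kappa}{\gamma^2}\ge\Big(1+\frac{3\tau}4\Big)^2-\frac{12}{11}\Big(\frac{2\tau}3+\tau^2\Big)\ge1+0.77\tau-0.53\tau^2\ge1+\frac\tau2.\qquad∎$$

**Lemma A.2.** *Let $p=p(x,x')$ with $(x,x')\sim\mu\otimes\mu$. For every $\pi$,*
$$(1-h)^2\,\mathbb E\big[\varphi_\pi(p)+\varphi_\pi(1-p)\big]\ge\xi V_\pi.$$

*Proof.* Let $y=y(x,x')$, $d=y-\langle\pi,y\rangle$, and $p^*=1-1/\ell$. Then $p=\langle\pi,p\rangle+p^*hd$. Both $\langle\pi,p\rangle$ and $1-\langle\pi,p\rangle$ are at most $p^*$, and adding a nonnegative constant to a vector cannot increase $\varphi_\pi$. Therefore
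$$\varphi_\pi(p)+\varphi_\pi(1-p)\ge p^*\sum_\pm\varphi_\pi(1\pm hd)\ge\frac{p^*}q\sum_\pm\ln X_\pm,\qquad X_\pm\doteq\sum_f\pi_f(1\pm hd_f)^q.$$

The coordinates of $d$ lie in an interval of length one. Jensen's inequality and Hoeffding's lemma give $1\le X_\pm\le e^{q^2h^2/8}=e^{\tau^2/2}$. By (6), $\ln X_\pm\ge(1-\tau^2/4)(X_\pm-1)$.

For $q\ge3$ and $|t|\le1$, differentiating twice shows that $(1+t)^q+(1-t)^q\ge2+q(q-1)t^2$. Hence
$$\varphi_\pi(p)+\varphi_\pi(1-p)\ge p^*(1-\tau^2/4)(q-1)h^2\sum_f\pi_fd_f^2.$$
Now use the identities
$$\mathbb E\sum_f\pi_fd_f^2=\frac{V_\pi}2,\qquad(q-1)h^2=\frac{4\tau^2}{qq'},\qquad(1-h)p^*=\frac1{2(1+g)}.$$
They show that the left side in the statement is at least
$$\frac{V_\pi\tau^2}{qq'}\cdot\frac{(1-h)(1-\tau^2/4)}{1+g}.$$
By (7), the last fraction is at least $1-\tau/6-\tau/8-\tau/11\ge1-0.4\tau\ge1/(1+\tau/2)$. ∎

For a positive vector $w$ and $y_1,\dots,y_j\in[0,1]^{\mathcal F}$, define
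$$B(w;y_1,\dots,y_j)\doteq\mathbb E_\sigma\exp\Big(-\frac\theta2\sum_\pm M\Big(\ln w\pm2g\sum_{i=1}^j\sigma_iy_i\Big)\Big).$$

**Lemma A.3.** *Let $p=(1+2gy_1)/\ell$ and $\alpha\in(0,1)$. Then*
$$B(w;y_1,\dots,y_j)\le B\Big(\frac{wp}\alpha;y_2,\dots,y_j\Big)^{\alpha}\,B\Big(\frac{w(1-p)}{1-\alpha};y_2,\dots,y_j\Big)^{1-\alpha}.$$

*Proof.* For a vector $u$, define numbers $H(u)$ and $Q(u)$ by
$$M(u\pm\ell p)=H(u)\pm\ell Q(u).$$
Since all $p_f\in I$, also $Q(u)\in I$. The definition implies $u_f\le H(u)-\ell|p_f-Q(u)|$ for every $f$. The maps $t\mapsto\ln t$ and $t\mapsto\ln(1-t)$ are $\ell$-Lipschitz on $I$, so
$$M(u+\ln p)\le H(u)+\ln Q(u),\qquad M(u+\ln(1-p))\le H(u)+\ln(1-Q(u)).$$
Pinsker's inequality then yields
$$T(u)\doteq\alpha M\Big(u+\ln\frac p\alpha\Big)+(1-\alpha)M\Big(u+\ln\frac{1-p}{1-\alpha}\Big)\le H(u)-2(Q(u)-\alpha)^2.\tag{8}$$

Fix $\sigma_2,\dots,\sigma_j$. Let $u_\pm=\ln w\pm2g\sum_{i\ge2}\sigma_iy_i$, and write $H_\pm=H(u_\pm)$ and $Q_\pm=Q(u_\pm)$. We have $2gy_1=\ell p-1$, and the constant cancels between the two maxima in $B$. The average over $\sigma_1$ of the integrand is therefore
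$$e^{-\theta(H_++H_-)/2}\cosh\big(\theta\ell(Q_+-Q_-)/2\big).$$
Since $\theta\ell^2=4$, the logarithm of the second factor is at most
$$\frac\theta2(Q_+-Q_-)^2\le\theta\sum_\pm(Q_\pm-\alpha)^2.$$
By (8), the average is at most $\exp(-\frac\theta2(T(u_+)+T(u_-)))$. Hölder's inequality over the remaining signs concludes the proof. ∎

Let $Y^{(1)},Y^{(2)},\dots$ be independent copies of $Y$. With $\|\cdot\|_q$ the ordinary $q$-norm, define
$$A_j(w)\doteq e^{-j\omega v}\,\mathbb E\big\|w\,e^{Y^{(1)}+\dots+Y^{(j)}}\big\|_q.$$

**Lemma A.4.** *Consider $j$ random pairs of points. Suppose that the conditional law of each pair, given the previous ones, is at least $(1-h)\,\mu\otimes\mu$ as a measure. Let $y_1,\dots,y_j$ be their vectors $y(x,x')$. Then, for every positive $w$,*
$$\mathbb E\,B(w;y_1,\dots,y_j)\le N^{\theta/q}A_j(w)^{-\theta}.$$

*Proof.* We use induction on $j$. For $j=0$, the claim is $\|w\|_q\le N^{1/q}M(w)$.

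For $j\ge1$, let $W=we^{Y^{(1)}+\dots+Y^{(j-1)}}$ and $\pi_f=W_f^q/\|W\|_q^q$. Let $\mathbb E_*$ denote expectation over $W$, reweighted by $\|W\|_q/\mathbb E\|W\|_q$. For every positive vector $z$,
$$P(z)\doteq\frac{A_{j-1}(wz)}{A_{j-1}(w)}=\mathbb E_*\|z\|_{\pi,q}.$$
With $\bar V=\mathbb E_*V_\pi$, Lemma A.1 gives
$$A_j(w)\le(1+\xi\bar V)A_{j-1}(w).\tag{9}$$

Condition on the first pair, let $p$ be its vector, and choose $\alpha=\mathbb E_*\langle\pi,p\rangle$. The remaining pairs satisfy the hypothesis of the lemma. By Lemma A.3, Hölder's inequality, and the inductive hypothesis, the conditional expectation of $B$ is at most $N^{\theta/q}A_{j-1}(w)^{-\theta}K^\theta$, where
$$K\doteq\Big(\frac\alpha{P(p)}\Big)^\alpha\Big(\frac{1-\alpha}{P(1-p)}\Big)^{1-\alpha}.$$

Let $\Phi=\mathbb E_*\varphi_\pi$, so that $P(p)=\alpha+\Phi(p)$ and $P(1-p)=1-\alpha+\Phi(1-p)$. The numbers $\alpha$, $1-\alpha$, $P(p)$, and $P(1-p)$ all lie in $I$. By the weighted AM–GM inequality,
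$$K\le1-\frac{\alpha\,\Phi(p)}{P(p)}-\frac{(1-\alpha)\Phi(1-p)}{P(1-p)}\le1-(1-h)\big(\Phi(p)+\Phi(1-p)\big).$$
Since $\Phi\ge0$, the hypothesis on the first pair and Lemma A.2 give
$$\mathbb EK\le1-\xi\bar V\le(1+\xi\bar V)^{-1}.$$
The claim follows from $\mathbb E[K^\theta]\le(\mathbb EK)^\theta$ and (9). ∎

**Proof of Theorem 4.1.** Let $\mathsf D^+$ be the SD without the absolute value. Define
$$U\doteq\exp\big(\lambda m\,\mathsf D^+-k\omega v/2\big),\qquad Z\doteq\exp\big(-gk\hat{\mathsf R}_{\mathcal P}\big).$$
For fixed $m$, the sample consists of $k/2$ blocks of length $b$, so $\mathbb EU\le A_{k/2}(1)$. Also, $\mathbb E_\sigma[Z^\theta]=B(1;y_1,\dots,y_{k/2})$, where $y_i=y(x_{2i-1},x_{2i})$. We claim that
$$\mathbb E\big[(UZ)^\theta\big]\le N^{\theta/q}.\tag{10}$$

In case (a), let $\nu$ be the law of $\mathcal S$ reweighted by $U^\theta/\mathbb E[U^\theta]$. Changing two points changes $\ln U$ by at most $2\lambda\le h$. Under $\nu$, each pilot pair therefore has conditional density at least $e^{-h}\ge1-h$ with respect to $\mu\otimes\mu$, given the previous pairs. By Jensen's inequality and Lemma A.4,
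$$\mathbb E\big[(UZ)^\theta\big]=\mathbb E[U^\theta]\,\mathbb E_\nu B\le(\mathbb EU)^\theta N^{\theta/q}A_{k/2}(1)^{-\theta}\le N^{\theta/q}.$$

In case (b), apply Lemma A.4 to i.i.d. pairs. It gives $A_{k/2}(1)^\theta\le N^{\theta/q}/\mathbb E[Z^\theta]$ for every multiple $m$ of $k$, and the right side does not depend on $m$. Hence
$$\mathbb E[U^\theta\mid\mathcal P,\boldsymbol\sigma]\le N^{\theta/q}/\mathbb E[Z^\theta],$$
whichever $m$ is chosen. This implies (10).

By (10) and Markov's inequality, with probability at least $1-\eta/2$,
$$\mathsf D^+\le\frac{gk}{\lambda m}\hat{\mathsf R}_{\mathcal P}+\frac{\ln N}{q\lambda m}+\frac L{\theta\lambda m}+\frac{k\omega v}{2\lambda m}.$$
Since $\lambda m=\gamma h\sqrt{km}/2$, the relations (7) give
$$\frac{gk}{\lambda m}\le(1+\tau)\sqrt{\frac km},\qquad\frac1{q\lambda m}\le\frac{1+\tau}{\tau\sqrt{km}},$$
and
$$\frac L{\theta\lambda m}=\frac{2L}{\gamma(1-h)\sqrt{km}}\Big(\frac1h+\frac h{4(1-h)}\Big)\le(1+\tau)\Big(\sqrt{\frac{vL}{2m}}+\frac{13L}{\tau\sqrt{km}}\Big).$$
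The last term equals $\frac v2\big(\frac1{q'\lambda}-\frac13\big)^{-1}$. It is at most $\sqrt{vL/(2m)}$, because
$$\frac1{q'\lambda}=\frac2\gamma\sqrt{\frac mk}\Big(\frac1h-\frac1{2\tau}\Big)\ge\sqrt{\frac{mv}{2L}}+\frac13.$$
Summing the four terms gives $\mathsf D^+\le\Gamma/\sqrt m$. The family $\{1-f:f\in\mathcal F\}$ has the same $\Gamma$, so a union bound completes the proof. ∎

**Proof of Theorem 4.2.** Let $\Lambda(u)=\ln\sum_fe^{u_f}$ and $t=\tau/(2\sqrt2(1+\tau))$. With independent points and signs, define
$$X_f=t\sigma\big(f(x)-f(x')\big),\qquad X'_f=\frac\tau{2\sqrt b}\sum_{i=1}^b\sigma_i\big(f(s_i)-a_f\big).$$
We show that $\mathbb E\Lambda(u+X)\le\mathbb E\Lambda(u+X')$ for every $u$. Let $\pi_f\propto e^{u_f}$.

Let $\delta_f=(f-f_\pi)(x)-(f-f_\pi)(x')$. Then $|\delta_f|\le2$ and $\sum_f\pi_f\mathbb E\delta_f^2=2V_\pi$. Subtracting the centered variable $\langle\pi,X\rangle$ and using $\ln s\le s-1$, we get
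$$\mathbb E\Lambda(u+X)-\Lambda(u)\le\sum_f\pi_f\,\mathbb E[\cosh(t\delta_f)-1]\le V_\pi\sinh^2t.$$

Next, let $e_f=(f-a_f)-\sum_{f'}\pi_{f'}(f'-a_{f'})$. Then $|e_f|\le2$ and $V'\doteq\sum_f\pi_f\mathbb E_\mu[e_f^2]\ge V_\pi$. Put
$$D_f=X'_f-\langle\pi,X'\rangle,\qquad\Delta=\sum_f\pi_f\big(e^{D_f}-1-D_f\big)\ge0.$$
We have
$$\mathbb E\Lambda(u+X')-\Lambda(u)=\mathbb E\ln(1+\Delta)\ge\mathbb E\Delta-\tfrac12\mathbb E\Delta^2.$$
Each $D_f$ is symmetric, so $\mathbb E\Delta\ge\tau^2V'/8$.

Let $G$ be a standard Gaussian. The even moments of a Rademacher sum are at most those of the corresponding Gaussian sum, and $\frac1b\sum_ie_f(s_i)^2/4\le1$. Thus, for $j\ge1$,
$$\mathbb ED_f^{2j}\le\tfrac14\mathbb E_\mu[e_f^2]\;\mathbb E(\tau G)^{2j}.$$
The power series of $(e^s-1-s)^2$ has nonnegative coefficients and starts at degree four. With Jensen's inequality, this gives $\mathbb E\Delta^2\le V'\psi(\tau)/4$, where
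$$\psi(\tau)\doteq\mathbb E\big(e^{\tau G}-1-\tau G\big)^2=e^{2\tau^2}-2(1+\tau^2)e^{\tau^2/2}+1+\tau^2.$$
It also shows that $\psi(\tau)/\tau^4\le16\psi(1/2)<1.06$. Therefore
$$\mathbb E\Lambda(u+X')-\Lambda(u)\ge V_\pi t^2(1+\tau)^2(1-1.06\tau^2)\ge V_\pi t^2(1+t^2)\ge V_\pi\sinh^2t.$$

Now replace $k/2$ independent copies of $X$ with copies of $X'$, one at a time. Since $M\le\Lambda\le M+\ln N$,
$$tk\,\mathbb E[\hat{\mathsf R}_{\mathcal P}]\le\frac{\tau\sqrt{km}}{2\sqrt2}\,\mathsf R_m(\mathcal G)+\ln N.$$
This proves (3), as $2\sqrt2<3$. Substituting (3) in (2) gives
$$\mathbb E\big[\Gamma/\sqrt m\big]\le(1+\tau)^2\Big(\mathsf R_m(\mathcal G)+\sqrt{\frac{2vL}m}+\frac{4\ln N+13L}{\tau\sqrt{km}}\Big).$$
For $k\ge k_0$, the last term is at most $\tau\sqrt{2vL/m}$, which proves (4). ∎

**Proof of Theorem 4.4.** Let $\mathcal X=\{0,\dots,d\}$, and let $\mathcal F$ consist of the indicators of all subsets of $\{1,\dots,d\}$. These are itemset functions over the items $0,\dots,d$. Indeed, let point $0$ be the empty transaction, let point $i\ge1$ contain all items except $i$, and take the itemsets that contain item $0$. Suppose that a procedure as in the statement exists. We may assume $k=\lfloor d^{2-\zeta}\rfloor$.

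*Two priors.* Fix an integer $J$ with $\zeta(J+1)>1$, and let $\rho\in(0,1/2]$ be small. Give each node $x\in\{0,\rho,1,\dots,J\}$ the divided-difference weight $1/\prod_{x'\ne x}(x-x')$. These weights annihilate all polynomials of degree at most $J$. The weights of $0$ and $\rho$ have opposite signs and order $1/\rho$, while the others are bounded in terms of $J$.

Normalizing the positive and negative parts gives two laws $\Pi_0,\Pi_1$ with the same first $J$ moments, and with $\Pi_0(\{0\})=1-O(\rho)$ and $\Pi_1(\{\rho\})=1-O(\rho)$. For small $\rho$ and a constant $C_J$ that depends only on $J$,
$$\mathbb E_{\Pi_0}\sqrt u\le C_J\rho,\qquad\mathbb E_{\Pi_1}\sqrt u\ge\sqrt\rho/2.$$
Under prior $j\in\{0,1\}$, draw $u_1,\dots,u_d$ i.i.d. from $\Pi_j$. Let $\mu$ be proportional to $(1,au_1,\dots,au_d)$, where $a=(\rho d)^{-2}$. For fixed $\rho$, the normalizing constant tends to one as $d\to\infty$. Put $\Sigma=\sum_{i\ge1}\sqrt{\mu_i}$.

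*The output separates the priors.* By the Cauchy–Schwarz inequality on each atom, $\mathsf R_m(\mathcal F)\le\Sigma/\sqrt m$. Under prior 0, it holds $\mathbb E\Sigma\le C_J$. With $C'=10C(C_J+1)$, Markov's inequality gives $\Pr(\sqrt m\,\varepsilon>C')\le0.1$.

Under prior 1, it holds $\Sigma\ge1/(4\sqrt\rho)$ with probability tending to one as $d\to\infty$. If $\hat\mu$ denotes the empirical distribution, then $\mathsf D\ge\sum_{i\ge1}(\hat\mu_i-\mu_i)_+$. For each of the finitely many possible $\mu$, the central limit theorem gives
$$\liminf_{m\to\infty}\mathbb E[\sqrt m\,\mathsf D\mid\mu]\ge\sum_{i\ge1}\sqrt{\frac{\mu_i(1-\mu_i)}{2\pi}}.$$
So the conditional mean of $\sqrt m\,\mathsf D$ is at least $\Sigma/4$ for large $d$ and then large $m$. Its conditional variance is at most $1/2$ by the Efron–Stein inequality.

Fix $\rho$ so small that $1/(16\sqrt\rho)>C'+3$. Chebyshev's inequality gives $\Pr(\sqrt m\,\mathsf D>C')\ge0.9$, and hence $\Pr(\sqrt m\,\varepsilon>C')\ge0.8$. The laws of the first $k$ points under the two priors must therefore have total variation distance at least $0.7$.

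*The pilot does not separate them.* Given $u_1,\dots,u_d$, draw independent Poisson counts with means $2k,2kau_1,\dots,2kau_d$. Their sum is at least $k$ with probability tending to one. Given the sum, the counted points in random order are i.i.d. from $\mu$. It therefore suffices to compare the laws of the counts.

Let $t=2ka=O(d^{-\zeta})$. Under prior $j$ the counts are independent, and the count of atom $i\ge1$ equals $r$ with probability $\mathbb E_{\Pi_j}[e^{-tu}(tu)^r/r!]$. For $r\le J$, the expansions in $t$ under the two priors agree up to order $J$. The values $r>J$ have total probability $O(t^{J+1})$. The total variation distance between the two laws of the counts is thus
$$O(d\,t^{J+1})=O\big(d^{1-\zeta(J+1)}\big)\to0,$$
a contradiction. ∎
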